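# The Critical Parameter of Accelerated Proximal Gradient Methods for Tame Convex Composite Multiobjective Optimization Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate exponent of the accelerated proximal gradient method with momentum $\beta_k\approx1-\alpha/k$ on convex composite multiobjective problems with tame data, such as semialgebraic or real analytic data. The classical theory places the critical value at $\alpha=3$. For tame data, bounded level sets and any stepsize below $1/L$, we show that it is $\alpha=3/2$. If $\alpha>3/2$, the merit function is $O(k^{-2-\delta})$ for some $\delta>0$, and the iterates have finite length and converge to a weak Pareto point. If $1/2<\alpha\le3/2$, the merit function is $o(k^{-\alpha-1/2})$. In this range a one-dimensional example attains the rate up to a logarithmic factor and has infinite length. For the stepsize $1/L$ the first conclusion holds when $\alpha>2$. In particular, the critical energy that Huang introduced at $\alpha=3$ vanishes on every tame problem. The dimension and the number of objectives are arbitrary, and no flatness or uniqueness condition is used.

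**Keywords:** composite multiobjective optimization, accelerated proximal gradient method, critical parameter, semialgebraic functions, finite length

**MSC Classification:** 90C29, 90C25, 65K05, 14P10

## 1 Introduction

This paper concerns the problem
$$
\min_{x\in\mathbb R^n}F(x)=\bigl(F_1(x),\dots,F_m(x)\bigr),\qquad F_i=f_i+g_i, \tag{1.1}
$$
where the $f_i$ are convex with $L$-Lipschitz gradients and the $g_i$ are proper, closed and convex. Tanabe, Fukuda and Yamashita [1, 2] extended FISTA [3] to (1.1). Their method uses a stepsize $1/\ell$ with $\ell\ge L$. Its progress is measured by a merit value $U_k$, which is the objective gap when $m=1$. The model momentum rule is
$$
\beta_k=\frac{k-1}{k+\alpha-1},\qquad\alpha>0. \tag{1.2}
$$

How large must $\alpha$ be for the method to accelerate? For one objective, the standard rates are $O(k^{-2\alpha/3})$ for $\alpha\le3$ [4, 5] and $o(k^{-2})$ for $\alpha>3$ [6]. The little-$o$ rate extends to several objectives [7]. At $\alpha=3$ the iterates are now known to converge [8, 9, 10].

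Huang [11] analysed (1.1) for all $\alpha$. That paper gives the bound $O(k^{-(\alpha-1)})$ for $1<\alpha<3$. At $\alpha=3$ it constructs a critical energy $\mathcal A\ge0$ that vanishes exactly when $U_k=o(k^{-2})$, and it leaves open whether $\mathcal A=0$. It also points to a mismatch between the proved rates and numerical performance.

The problems solved in practice are usually *tame*: they are built from polynomials, analytic functions, norms, maxima and semialgebraic constraints. Existing methods of proof draw little from this fact when $\alpha\le3$. The Kurdyka–Łojasiewicz scheme [12] needs a decrease proportional to $D_k=\|x^k-x^{k-1}\|^2$, whereas (1.2) supplies only $D_k/k$. The improved rates of [13, 14] for small $\alpha$ use a flatness condition that already fails for $|x|$. Under growth of order $p>2$ alone, the rates of [15] need $\alpha>5+8/(p-2)$. A little-$o$ rate at $\alpha=3$ is known for an inertial proximal scheme when the solution set has interior points [16].

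The continuous model does not suggest any improvement either. Its rate $t^{-2\alpha/3}$ is attained by $|x|$ [17]. Its trajectories can have infinite length at $\alpha=3$ [18] and can fail to converge for every $\alpha<3$ [19].

We show that on tame problems the algorithm does much better than this model. Table 1 lists the results.

**Table 1.** Rates under Assumptions 2.1–2.3.

| Stepsize | Parameter | Bound on $U_k+D_k$ | Length of the orbit |
|---|---|---|---|
| $\ell>L$ | $\alpha>3/2$ | $O(k^{-2-\delta})$ | finite |
| $\ell>L$ | $\alpha=3/2$ | $o(k^{-2})$, sharp exponent | can be infinite |
| $\ell>L$ | $1/2<\alpha<3/2$ | $o(k^{-\alpha-1/2})$, sharp exponent | can be infinite |
| $\ell\ge L$ | $\alpha>2$ | $O(k^{-2-\delta})$ | finite |
| $\ell\ge L$ | $0<\alpha\le2$ | $O(k^{-\alpha})$ | no claim |

Some restriction on the data is necessary for the gain $\delta>0$. For general smooth convex functions there is no such gain, even when $\alpha>3$ and $n=1$ [20].

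Our starting point is [11, Proposition 6.1]. It shows that if $\mathcal A>0$, then on average exactly one third of the energy is kinetic. Friction acts only on the kinetic part, so a larger share gives a faster rate.

The widths of a tame level set of height $s$ behave like powers of $s$. Motion in directions of width at least $s^\gamma$ has kinetic share at least $1/(1+2\gamma)$. This gives the exponent $2\alpha/(1+2\gamma)$, which is familiar from the function $|x|^{1/\gamma}$ [13]. Motion in thinner directions requires large gradient steps, and the algorithm damps these by a second mechanism, known from gradient-norm estimates [21, 22]. At the rate $k^{-2}$ the two effects balance at $\gamma=1/4$, which gives $\alpha=3/2$.

The vector problem adds two difficulties. First, its level sets depend on $m$ heights, and the algorithm moves these heights along a path that need not be tame. We therefore prove a scaling law that is uniform over all vectors of heights. Second, the signed comparisons of objective values can be negative. We handle this by treating the kinetic energy as an extra coordinate of the level set.

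Our contributions are as follows.

- We prove that tame convex vector level sets are asymptotically self-similar under symmetric linear maps, with errors controlled by the smallest height (Lemma 4.3 and Proposition 4.1).
- For $\alpha>3/2$ we prove a polynomial gain over $k^{-2}$ and finite length (Theorem 5.1). The theorem covers the original FISTA rule and history-dependent rules, and it gives $\mathcal A=0$ for tame data.
- For $1/2<\alpha\le3/2$ we prove the rate $o(k^{-\alpha-1/2})$ (Theorem 6.1). Thus the little-$o$ rate holds at the new critical value itself.
- We show that this exponent and the threshold $3/2$ are sharp (Theorem 7.1). To our knowledge, both are new even for $m=1$.

Section 2 states the assumptions and Section 3 recalls the algorithm. Section 4 contains the estimates common to all regimes. Sections 5 and 6 treat $\alpha>3/2$ and $\alpha\le3/2$, Section 7 gives the lower bound, and Section 8 concludes.

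## 2 Preliminaries

Let $X=\bigcap_i\operatorname{dom}g_i\neq\varnothing$, $\ell\ge L$ and $\ell>0$. Vector inequalities are componentwise, and $\mathbf 1=(1,\dots,1)$. A point of $X$ is weakly Pareto optimal if no point of $X$ strictly improves every objective. For iterates $x^k\in X$ put
$$
\sigma_k(z)=\min_i\{F_i(x^k)-F_i(z)\},\qquad U_k=\sup_{z\in X}\sigma_k(z)\ge0,
$$
$$
v^k=x^k-x^{k-1},\qquad D_k=\|v^k\|^2,\qquad q_k=\tfrac\ell2D_k,\qquad\eta_k=1-\beta_k^2 .
$$

**Assumption 2.1.** Some closed ball $B$ contains all iterates, and $U_k=\sup_{z\in Z}\sigma_k(z)$ for all $k$, where $Z=X\cap B$.

Lemma 4.1 shows that the iterates stay in $\mathcal L_0=\{x\in X:F(x)\le F(x^0)\}$. So does every $z$ with $\sigma_k(z)\ge0$. Hence Assumption 2.1 holds whenever $\mathcal L_0$ is bounded.

For (1.2) with $\alpha\ge3$, it also holds under the weaker hypothesis of [11], by [11, Lemma 4.2, Theorems 5.1 and 6.1]. That hypothesis says that every point of $\mathcal L_0$ is dominated by a weak Pareto point, and that the weak Pareto values attained in $\mathcal L_0$ have preimages in one bounded set.

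By *definable* we mean definable in the real field expanded by restricted analytic functions and all real powers. This structure is o-minimal and polynomially bounded, and it has the following properties [23, 24].

- **(D1)** Sets described by first-order formulas in definable sets and real parameters are definable. Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** A definable function on $(0,s_0)$ either vanishes near $0$ or is asymptotic, as $s\downarrow0$, to a nonzero multiple of a real power of $s$.

**Assumption 2.2 (tameness).** For every closed ball $B$, the restriction of each $F_i$ to $X\cap B$ is definable.

Semialgebraic functions and real analytic functions on $\mathbb R^n$ satisfy this assumption, and so do their sums. Examples are least squares and logistic losses, $\ell_p$, nuclear and total variation penalties, and indicators of polyhedra and spectrahedra.

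**Assumption 2.3.** We have $0\le\beta_k\le1$, and there are $\alpha>0$ and $C$ such that
$$
\frac\alpha k-\frac C{k^2}\le1-\beta_k\le\frac Ck\qquad(k\ge1).
$$

The coefficients may depend on the history. The assumption implies
$$
\eta_k\ge2\alpha/k-O(k^{-2}). \tag{2.1}
$$
Rule (1.2) satisfies it. So does the root rule of [2, 11],
$$
t_1=1,\qquad t_{k+1}=\sqrt{t_k^2-a_kt_k+b_k}+\tfrac12,\qquad\beta_k=\frac{t_k-1}{t_{k+1}}, \tag{2.2}
$$
for arbitrary sequences with $0\le a_k\le\bar a<1$ and $a_k^2/4\le b_k\le1/4$. Indeed, $(1-\bar a)/2\le t_{k+1}-t_k\le1/2+o(1)$. Hence $1-\beta_k=O(1/k)$ and $\liminf k(1-\beta_k)\ge3-\bar a$, and we may take some $\alpha>2$. FISTA is the case $(a_k,b_k)=(0,1/4)$.

For a compact convex set $K$ let $w(K,u)=\max_{z,z'\in K}\langle u,z-z'\rangle$. We use two facts from convex geometry [25]. First, pointwise convergence of the support functions of uniformly bounded compact convex sets implies Hausdorff convergence. Second, the centroid $z$ of a convex body $K\subset\mathbb R^n$ satisfies
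$$
w(K,u)\le(n+1)\max_{y\in K}\langle u,y-z\rangle. \tag{2.3}
$$

The positive constants $C$ and $c_0$ may change from line to line. They may depend on the problem and on the orbit, but not on the iteration index.

## 3 The accelerated proximal gradient method

For $x\in X$ and $y\in\mathbb R^n$, the subproblem of [1] is
$$
\psi(z;x,y)=\max_i\bigl\{f_i(y)+\langle\nabla f_i(y),z-y\rangle+g_i(z)-F_i(x)\bigr\},
$$
$$
p_\ell(x,y)=\operatorname*{arg\,min}_z\Bigl\{\psi(z;x,y)+\frac\ell2\|z-y\|^2\Bigr\}.
$$
Its objective is proper, closed and $\ell$-strongly convex. Thus $p_\ell(x,y)$ is a single point of $X$.

**Algorithm 1.** Choose $x^0\in X$ and set $x^{-1}=x^0$, $\beta_0=0$. For $k=0,1,2,\dots$ compute
$$
y^k=x^k+\beta_kv^k,\qquad x^{k+1}=p_\ell(x^k,y^k).
$$

Dividing all objectives by $\ell$ leaves the iterates unchanged. In all proofs we therefore take $\ell=1$ and write
$$
\mu=\frac{1-L}2\ge0,\qquad G^k=y^k-x^{k+1}=v^k-v^{k+1}-(1-\beta_k)v^k. \tag{3.1}
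$$
The condition $\ell>L$ becomes $\mu>0$.

## 4 Key inequalities and energy function

Assumptions 2.1–2.3 are in force, although Lemma 4.1 needs none of them.

### 4.1 The energy

Put $e_i^k=F_i(x^k)+q_k$. The first lemma is the usual one-step estimate [1, 11], with the term in $\mu$ retained.

**Lemma 4.1.** For all $k\ge0$, $z\in X$ and $i$,
$$
\sigma_k(z)+\eta_kq_k+\mu\|G^k\|^2\le\langle G^k,x^k-z\rangle+e_i^k-e_i^{k+1}.
$$

*Proof.* Write $\psi=\psi(\cdot\,;x^k,y^k)$. Strong convexity gives
$$
\psi(x^{k+1})+\tfrac12\|G^k\|^2\le\psi(z)+\tfrac12\|y^k-z\|^2-\tfrac12\|x^{k+1}-z\|^2 .
$$
The last two terms together equal $\beta_k^2q_k-q_{k+1}+\langle G^k,x^k-z\rangle$. Convexity gives $\psi(z)\le-\sigma_k(z)$. The descent lemma gives $F_i(x^{k+1})-F_i(x^k)\le\psi(x^{k+1})+\frac L2\|G^k\|^2$. Combining these relations proves the claim. ∎

With $z=x^k$ we see that each $e_i^k$ is nonincreasing in $k$. It has a finite limit $c_i$, because $F_i$ is bounded below on $B$.

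**Definition 4.1 (energies).** Let
$$
r^k=e^k-c\in\mathbb R^m_+,\qquad V_k=\min_ir_i^k,\qquad\Delta_k=V_k-V_{k+1},\qquad W_k=U_k+q_k .
$$

Applying Lemma 4.1 to an index with $r_i^k=V_k$ gives
$$
\Delta_k\ge\eta_kq_k+\mu\|G^k\|^2,\qquad\sigma_k(z)\le\langle G^k,x^k-z\rangle+\Delta_k. \tag{4.1}
$$

By lower semicontinuity, every cluster point of $(x^k)$ lies in $Z$ and satisfies $F\le c$. We translate one cluster point to the origin, so that $0\in Z$ and $F(0)\le c$. All vectors used below lie in the span of $Z$. We may therefore assume that this span is $\mathbb R^n$; the case $Z=\{0\}$ is trivial. Since
$$
W_k=\sup_{z\in Z}\min_i\{e_i^k-F_i(z)\},
$$
the sequence $W_k$ is nonincreasing and $W_k\ge\max\{V_k,q_k\}$.

The next lemma bounds $W$ by $V$. It is a variant of the window estimate in [11, Lemma 4.5].

**Lemma 4.2.** For large $N$, with $Y=V_N-V_{4N}$,
$$
W_{4N}\le C\bigl(Y+N^{-1}\sqrt Y\bigr). \tag{4.2}
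$$
Moreover, $V_k=O(k^{-\nu_0})$ for some $\nu_0>0$.

*Proof.* Let $z\in Z$ and $N\le k\le3N$. Monotonicity of $e^k$ and (4.1) give
$$
\sigma_{4N}(z)+q_{4N}\le q_k+\langle G^k,x^k-z\rangle+\Delta_k .
$$
Multiply by $\chi_k=\min\{k-N,3N-k\}$ and sum. We have $\sum\chi_k=N^2$, $\chi_k(1-\beta_k)\le C$, and
$$
\sum_{k=N}^{3N}\chi_k\langle v^k-v^{k+1},x^k-z\rangle
=\sum_{k=N+1}^{3N}\Bigl(\chi_{k-1}D_k+(\chi_k-\chi_{k-1})\langle v^k,x^k-z\rangle\Bigr).
$$
Using (3.1) and taking the supremum over the bounded set $Z$, we get
$$
N^2W_{4N}\le CN\sum_{k=N}^{3N}(q_k+\Delta_k)+C\sum_{k=N}^{3N}\|v^k\| .
$$
By (2.1) and (4.1), $q_k\le Ck\Delta_k$ for large $k$. Hence $\sum q_k\le CNY$ and $\sum\|v^k\|\le CN\sqrt Y$. This proves (4.2).

It follows that $V_{4N}\le C(V_N-V_{4N})+CN^{-2}$, and so $V_{4N}\le\frac C{1+C}V_N+N^{-2}$. Iterating this bound and using monotonicity gives a positive exponent $\nu_0$. ∎

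For $\nu\le2$, (4.2) shows that a bound $O(k^{-\nu})$ or $o(k^{-\nu})$ passes from $V_k$ to $W_k$.

### 4.2 Scaling of the level sets

For $r\in\mathbb R^m_+$ define
$$
\widehat K(r)=\{(z,q)\in Z\times\mathbb R_+:F(z)+q\mathbf 1\le c+r\},\qquad K(r)=\{z\in Z:F(z)\le c+r\}.
$$
These sets are compact and convex, contain the origin, and form definable families. Convexity and $F(0)\le c$ give
$$
\vartheta\widehat K(r)\subset\widehat K(r')\qquad\text{if }0\le\vartheta\le1\text{ and }\vartheta r\le r'. \tag{4.3}
$$
If all $r_i>0$, then $K(r)$ contains a positive multiple of each point of $Z$, so it has interior points. Put
$$
V(r)=\min_ir_i,\qquad W(r)=\max_{(z,q)\in\widehat K(r)}q\ \ge V(r),
$$
$$
H(r,G)=\max_{(z,q)\in\widehat K(r)}\bigl(\langle G,z\rangle+q\bigr),\qquad\omega(r,G)=W(r)+w(K(r),G).
$$
Let $\mathcal T(r)$ be the set of tuples $(r',x,q,G)$ with $r/2\le r'\le r$, $(x,q)\in\widehat K(r')$ and $G\in\mathbb R^n$. On this set define the remainder
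$$
\mathcal R_\varepsilon=\varepsilon\,\omega(r',G)+\varepsilon^{-1}\bigl(H(r',G)-\langle G,x\rangle-q\bigr).
$$

We first prove the scaling law along one definable curve of heights.

**Lemma 4.3.** Let $r:(0,s_0)\to(0,1]^m$ be definable with $V(r(s))=s$. There is a symmetric matrix $\Gamma$, with spectrum in $[0,1]$, that has the following properties.

(i) The sets $s^{-\Gamma}K(r(s))$ are uniformly bounded as $s\downarrow0$.

(ii) Let $\varepsilon\in(0,1/2]$ and $\Gamma_\varepsilon=\varepsilon^{-1}\bigl(I-(1-\varepsilon)^\Gamma\bigr)$. For all small $s$,
$$
V(r')-q\le\langle G,\Gamma_\varepsilon x\rangle+\mathcal R_\varepsilon\qquad\text{on }\mathcal T(r(s)). \tag{4.4}
$$

*Proof. Step 1: the matrix.* By (4.3), $sK(\mathbf 1)\subset K(r(s))\subset K(\mathbf 1)$. By (D3), for each $u\ne0$ the width $w(K(r(s)),u)$ is asymptotic to a positive multiple of $s^{a(u)}$, with $a(u)\in[0,1]$.

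The width is a norm in $u$. Hence the sets $E_a=\{0\}\cup\{u:a(u)\ge a\}$ are nested subspaces, and $a(\cdot)$ takes finitely many values $a_1<\dots<a_d$. Let $\Gamma$ act as $a_jI$ on the orthogonal complement of $E_{a_{j+1}}$ in $E_{a_j}$, where $E_{a_{d+1}}=\{0\}$. Then
$$
w(K(r(s)),u)\asymp s^a\qquad\text{whenever }\Gamma u=au,\ u\neq0. \tag{4.5}
$$
Since $0\in K(r(s))$, this proves (i).

*Step 2: a curve of counterexamples.* Fix $\varepsilon$ and put $\lambda=1-\varepsilon$. Suppose (ii) fails. By (D1) and (D2) there is a definable curve $r'(s)$, with $r(s)/2\le r'(s)\le r(s)$, at which (4.4) fails for every small $s$. Write $\widehat K_s,K_s,V_s,W_s$ for the objects attached to $r'(s)$. By (4.3), relation (4.5) also holds for $K_s$.

By (D3), each $r_i'(s)$ is asymptotic to a positive multiple of $s^{b_i}$, with $b_i\in[0,1]$. Recall that $s/2\le V_s\le s$.

- If $b_i<1$, then $(r_i'(s)-\varepsilon V_s)/r_i'(\lambda s)\to\lambda^{-b_i}\ge1$.
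- If $b_i=1$, then $r_i'(s)-\varepsilon V_s\ge\lambda r_i'(s)\sim r_i'(\lambda s)$.

So there are numbers $\vartheta_s\le1$ with $\vartheta_s\to1$ and $\vartheta_sr'(\lambda s)\le r'(s)-\varepsilon V_s\mathbf 1$. By (4.3),
$$
\vartheta_s\widehat K_{\lambda s}+(0,\varepsilon V_s)\subset\widehat K_s. \tag{4.6}
$$

*Step 3: the limit shape.* The convex sets
$$
S_s=\{(s^{-\Gamma}z,\ q/W_s):(z,q)\in\widehat K_s\}
$$
are uniformly bounded. In each fixed direction their support function is definable in $s$, so it converges by (D3). Thus $S_s$ has a Hausdorff limit. In particular, $s^{-\Gamma}K_s$ tends to a compact convex set $K_*$ containing $0$.

By (4.6), $\lambda^\Gamma K_*\subset K_*$. Hence the orthogonal complement of $K_*$ is invariant under the symmetric matrix $\lambda^\Gamma$. If this complement were nonzero, it would contain an eigenvector $u$ of $\Gamma$. But (4.5) gives $w(K_*,u)>0$ for every eigenvector. Therefore $K_*$ has interior points, and for small $s$,
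$$
\|s^\Gamma G\|\le C\,w(K_s,G)\qquad\text{for all }G. \tag{4.7}
$$

*Step 4: the inequality.* In this step all $o(1)$ terms are uniform in $(x,q)\in\widehat K_s$ and in $G$. The Hausdorff distance between $S_s$ and $S_{\lambda s}$ tends to zero. So there is $(z,q')\in\widehat K_{\lambda s}$ with
$$
\|(\lambda s)^{-\Gamma}z-s^{-\Gamma}x\|+|q'/W_{\lambda s}-q/W_s|=o(1).
$$
By (4.7), $|\langle G,z-\lambda^\Gamma x\rangle|\le o(1)\,w(K_s,G)$. Since $s/2\le W_s\le W(\mathbf 1)$, (D3) shows that $W_{\lambda s}/W_s$ has a limit in $[\lambda,1]$. Hence $q'\ge\lambda q-o(1)W_s$.

Inclusion (4.6) gives $\vartheta_s|\langle G,z\rangle+q'|\le\omega(r'(s),G)$ and
$$
\begin{aligned}
H(r'(s),G)&\ge\vartheta_s\bigl(\langle G,z\rangle+q'\bigr)+\varepsilon V_s\\
&\ge\langle G,\lambda^\Gamma x\rangle+\lambda q+\varepsilon V_s-o(1)\,\omega(r'(s),G).
\end{aligned}
$$
Subtract $\langle G,x\rangle+q$ and divide by $\varepsilon$. Once the last $o(1)$ is at most $\varepsilon^2$, we obtain (4.4) at $r'(s)$ for all $x,q,G$. This contradicts Step 2. ∎

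Now fix $\gamma\in(0,1/2]$. We separate the directions of width at least $V^\gamma$ from the thinner ones.

**Definition 4.2.** A vector $r\in(0,1]^m$ is *$(\varepsilon,\theta,\tau)$-regular* if there is a symmetric matrix $A$ with $0\preceq A\preceq\theta I$ such that, on $\mathcal T(r)$,
$$
\|Ax\|\le\varepsilon,\qquad V(r')-q\le\langle G,Ax\rangle+\tau V(r)^\gamma\|G\|+\mathcal R_\varepsilon. \tag{4.8}
$$

This is a definable condition on $(r,\varepsilon,\theta,\tau)$. We can therefore pass from curves to all heights by curve selection, as in proofs of Łojasiewicz inequalities [24].

**Proposition 4.1.**

(a) There is $M\ge1$ such that, for all small $\varepsilon>0$, every $r\in(0,1]^m$ with $V(r)\le\varepsilon^M$ is $(\varepsilon,\gamma+2\varepsilon,\varepsilon)$-regular.

(b) For each $\varepsilon_0\in(0,\gamma^2]$ there are $\varepsilon_1,s_1>0$ such that every $r\in(0,1]^m$ with $V(r)\le s_1$ is $(\varepsilon,\gamma-\sqrt\varepsilon,1/\varepsilon)$-regular for some $\varepsilon\in[\varepsilon_1,\varepsilon_0]$.

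*Proof.* Consider first a curve as in Lemma 4.3. An eigenvalue $a$ of $\Gamma$ gives the eigenvalue $(1-(1-\varepsilon)^a)/\varepsilon$ of $\Gamma_\varepsilon$. This number lies in $[0,\min\{1,a+2\varepsilon\}]$ and vanishes for $a=0$.

Let $P$ be a spectral projection of $\Gamma$ and put $A=P\Gamma_\varepsilon$. By Lemma 4.3(i), uniformly in $x\in K(r(s))$,
$$
\|Ax\|=o(1),\qquad\|(\Gamma_\varepsilon-A)x\|\le\|(I-P)x\| .
$$
We make two choices of $P$ in (4.4).

1. Let $P$ correspond to the eigenvalues $a\le\gamma$. Then $\|(I-P)x\|=o(s^\gamma)$. So for each $\varepsilon\in(0,1/2]$, the vector $r(s)$ is $(\varepsilon,\gamma+2\varepsilon,\varepsilon)$-regular for small $s$.
2. Let $P$ correspond to the eigenvalues $a<\gamma$. Then $\|(I-P)x\|\le Cs^\gamma$, with $C$ independent of $\varepsilon$. So for each sufficiently small $\varepsilon$, the vector $r(s)$ is $(\varepsilon,\gamma-\sqrt\varepsilon,1/\varepsilon)$-regular for small $s$.

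(a) For $\varepsilon\in(0,1/2]$, let $s(\varepsilon)$ be the infimum of $V(r)$ over the vectors that are not $(\varepsilon,\gamma+2\varepsilon,\varepsilon)$-regular. Set $s(\varepsilon)=1$ if there are none. If $s(\varepsilon)=0$, then (D1) and (D2) give a definable curve of such vectors with $V(r(s))=s$. This contradicts the first choice above. Hence $s(\cdot)$ is a positive definable function. By (D3) there is $M\ge1$ with $s(\varepsilon)>\varepsilon^M$ for small $\varepsilon$.

(b) Let $\phi(r)$ be the supremum of the $\varepsilon\in(0,\varepsilon_0]$ for which $r$ is $(\varepsilon,\gamma-\sqrt\varepsilon,1/\varepsilon)$-regular. Set $\phi(r)=0$ if there are none, and let $\bar\phi(s)=\inf_{V(r)=s}\phi(r)$. By (D2) there is a definable curve with $V(r(s))=s$ and $\phi(r(s))\le\bar\phi(s)+s$. The second choice above gives $\varepsilon'>0$ with $\phi(r(s))\ge\varepsilon'$ for small $s$. So $\bar\phi(s)>\varepsilon'/2$ for small $s$, and we take $\varepsilon_1=\varepsilon'/2$. ∎

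### 4.3 The kinetic share of the energy

For $N\le k\le2N$ put $\tilde r^k=r^k+N^{-2}\mathbf 1$. For large $N$ these vectors lie in $[N^{-2},1]^m$. An integer interval $[k_1,k_2]\subset[N,2N]$ is a *block* if $\tilde r^{k_2}\ge\tilde r^{k_1}/2$.

Every subinterval of $[N,2N]$ splits into at most $1+2m\log_2N$ blocks. To see this, start a new block whenever some coordinate falls below half of its value at the start of the current block.

**Lemma 4.4.** Suppose $V_k=O(k^{-\nu})$ with $0<\nu\le2$. Let $N$ be large, let $[k_1,k_2]$ be a block, and let $\tilde r^{k_1}$ be $(\varepsilon,\theta,\tau)$-regular. Then
$$
\sum_{k=k_1}^{k_2}\bigl(V_k-(1+2\theta)q_k\bigr)\le C\Bigl(\varepsilon N^{1-\nu}+\varepsilon^{-1}N^{-\nu}+\tau N^{-\gamma\nu}\sum_{k=N}^{2N}\|G^k\|\Bigr), \tag{4.9}
$$
where $C$ does not depend on $\varepsilon,\theta,\tau$.

*Proof.* Unmarked sums run over the block. By Lemma 4.2, $W_N\le CN^{-\nu}$. Hence $\|v^k\|\le CN^{-\nu/2}\le CN^{1-\nu}$ for $k\ge N$. For any vectors $\xi^k$, (3.1) gives
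$$
\begin{aligned}
\sum\langle G^k,\xi^k\rangle
&=\sum_{k>k_1}\langle v^k,\xi^k-\xi^{k-1}\rangle+\langle v^{k_1},\xi^{k_1}\rangle-\langle v^{k_2+1},\xi^{k_2}\rangle-\sum(1-\beta_k)\langle v^k,\xi^k\rangle\\
&\le\sum_{k>k_1}\langle v^k,\xi^k-\xi^{k-1}\rangle+CN^{1-\nu}\max_k\|\xi^k\|.
\end{aligned} \tag{4.10}
$$

Put $\tilde q_k=q_k+N^{-2}$. A pair $(z,q)$ lies in $\widehat K(\tilde r^k)$ exactly when $z\in Z$ and $0\le q\le\sigma_k(z)+\tilde q_k$. Thus
$$
(\tilde r^k,x^k,\tilde q_k,G^k)\in\mathcal T(\tilde r^{k_1}),\qquad W(\tilde r^k)=W_k+N^{-2},
$$
and (4.1) gives
$$
H(\tilde r^k,G^k)\le\langle G^k,x^k\rangle+\tilde q_k+\Delta_k. \tag{4.11}
$$

Let $z$ be the centroid of $K'=K(\tilde r^{k_2})$. By (4.3), $K'\subset K(\tilde r^k)\subset2K'$. So (2.3) and (4.11) give
$$
w(K(\tilde r^k),G^k)\le2(n+1)\bigl(\langle G^k,x^k-z\rangle+\tilde q_k+\Delta_k\bigr).
$$
Sum this inequality and use (4.10) with $\xi^k=x^k-z$. The result is
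$$
\sum\omega(\tilde r^k,G^k)\le CN^{1-\nu}. \tag{4.12}
$$

Finally, $V(\tilde r^k)-\tilde q_k=V_k-q_k$. So (4.8) and (4.11) give
$$
V_k-q_k\le\langle G^k,Ax^k\rangle+C\tau N^{-\gamma\nu}\|G^k\|+\varepsilon\,\omega(\tilde r^k,G^k)+\varepsilon^{-1}\Delta_k .
$$
By (4.10) with $\xi^k=Ax^k$, the first term on the right sums to at most $2\theta\sum q_k+C\varepsilon N^{1-\nu}$. Together with (4.12) and $\sum\Delta_k\le V_N$, this proves (4.9). ∎

**Proposition 4.2.** Let $\rho=2\alpha/(1+2\gamma)$. Suppose that either $\gamma=1/2$, or
$$
\ell>L\quad\text{and}\quad(1-2\gamma)\min\{\rho,2\}\le1 .
$$

(i) If $\rho>2$, then $V_k=O(k^{-\nu})$ for some $\nu>2$.

(ii) If $\rho\le2$, then $k^\rho V_k$ has a finite limit and $\sum_k\mu k^\rho\|G^k\|^2<\infty$.

*Proof.* Take $\nu_0\le\min\{1,\rho\}$ from Lemma 4.2 and $M$ from Proposition 4.1(a). Put $\kappa=\nu_0/(4M)\le1/4$. Suppose that $V_k=O(k^{-\nu})$, where $\nu_0\le\nu\le\min\{\rho,2\}$. We show how to improve $\nu$.

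First we claim that
$$
N^{-\gamma\nu}\sum_{k=N}^{2N}\|G^k\|\le CN^{1-\nu}. \tag{4.13}
$$
For $\gamma=1/2$ this follows from $\|G^k\|\le\|v^k\|+\|v^{k+1}\|\le CN^{-\nu/2}$. In the other case, (4.1) and the Cauchy–Schwarz inequality bound the sum by $CN^{(1-\nu)/2}$. Then (4.13) follows from $(1-2\gamma)\nu\le1$.

Let $\varepsilon=N^{-2\kappa}$. For large $N$ we have $V(\tilde r^k)\le N^{-\nu_0/2}=\varepsilon^M$. So every $\tilde r^k$ is $(\varepsilon,\gamma+2\varepsilon,\varepsilon)$-regular. Also $\varepsilon^{-1}\le\varepsilon N$ and $\sum_{k=N}^{2N}q_k\le CN^{1-\nu}$. Applying Lemma 4.4 block by block, we obtain, for every subinterval $[k_1,k_2]$ of $[N,2N]$,
$$
\sum_{k=k_1}^{k_2}\bigl(V_k-(1+2\gamma)q_k\bigr)\le C\varepsilon N^{1-\nu}\log N\le CN^{1-\nu-\kappa}. \tag{4.14}
$$

Next, (2.1), (4.1) and $2\alpha=\rho(1+2\gamma)$ give
$$
(k+1)^\rho V_{k+1}-k^\rho V_k+\mu k^\rho\|G^k\|^2\le\rho k^{\rho-1}\bigl(V_k-(1+2\gamma)q_k\bigr)+Ck^{\rho-2-\nu}.
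$$
The weight $k^{\rho-1}$ is positive and monotone. On a subinterval of $[N,2N]$ it is therefore a nonnegative combination of indicators of smaller intervals, with coefficients adding up to at most $CN^{\rho-1}$. Hence (4.14) yields, for $N\le k_1\le k_2\le2N$,
$$
k_2^\rho V_{k_2}-k_1^\rho V_{k_1}+\mu\sum_{k=k_1}^{k_2-1}k^\rho\|G^k\|^2\le CN^{\rho-\nu-\kappa}. \tag{4.15}
$$

Sum (4.15) over dyadic intervals and use monotonicity of $V_k$. This gives $V_k=O(k^{-\nu'})$ with $\nu'=\min\{\rho,\nu+\kappa/2\}$. The number $\kappa$ does not depend on $\nu$. After finitely many repetitions the exponent therefore exceeds $2$ in case (i) and equals $\rho$ in case (ii).

In case (ii), apply (4.15) once more with $\nu=\rho$. Its right side is now summable over dyadic $N$. This proves the convergence of the series. It also gives $\limsup_kk^\rho V_k\le N^\rho V_N+CN^{-\kappa}$ for all large $N$, so the limit exists. ∎

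## 5 Convergence rate for $\alpha>3/2$

**Theorem 5.1.** Let Assumptions 2.1–2.3 hold. Suppose that $\ell>L$ and $\alpha>3/2$, or that $\ell\ge L$ and $\alpha>2$. Then there is $\delta>0$ such that
$$
U_k+D_k=O(k^{-2-\delta}),\qquad\sum_{k\ge1}\|x^k-x^{k-1}\|<\infty .
$$
The iterates converge to a weak Pareto point $\bar x$, and $\|x^k-\bar x\|=O(k^{-\delta/2})$.

*Proof.* In the first case take $\gamma=1/4$, so that $\rho=4\alpha/3>2$. In the second take $\gamma=1/2$, so that $\rho=\alpha>2$. Proposition 4.2(i) gives $V_k=O(k^{-2-2\delta})$ for some $\delta>0$. By (4.2), $W_k=O(k^{-2-\delta})$.

Hence $\|v^k\|=O(k^{-1-\delta/2})$. This gives finite length and convergence to a point $\bar x\in X$ at the stated rate. For $z\in X$, lower semicontinuity gives
$$
\min_i\{F_i(\bar x)-F_i(z)\}\le\liminf_k\sigma_k(z)\le\lim_kU_k=0 .
$$
So $\bar x$ is weakly Pareto optimal. ∎

The theorem applies to every root rule (2.2) and every $\ell\ge L$, even if neither $a_k$ nor $b_k$ converges. It also answers the question of [11] for tame data.

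**Corollary 5.1.** Use (1.2) with $\alpha=3$ and $\ell\ge L$. Suppose the data are tame and satisfy the hypothesis of [11] recalled after Assumption 2.1. Then the critical energy
$$
\mathcal A=\lim_k\tfrac14(k+1)^2(U_k+q_k)
$$
is zero, in every dimension and for every number of objectives.

## 6 Convergence rate for $\alpha\le3/2$

### 6.1 Main result

**Theorem 6.1.** Let Assumptions 2.1–2.3 hold with $\ell>L$ and $1/2<\alpha\le3/2$. Then
$$
U_k+D_k=o\bigl(k^{-\alpha-1/2}\bigr).
$$
In particular, $U_k=o(k^{-2})$ and $\|v^k\|=o(k^{-1})$ at $\alpha=3/2$.

**Remark 6.1.** For $\ell\ge L$ and $0<\alpha\le2$, Proposition 4.2(ii) with $\gamma=1/2$ and Lemma 4.2 give $U_k+D_k=O(k^{-\alpha})$.

### 6.2 The limiting energy

Choose
$$
\gamma=\frac{2\alpha-1}{4\alpha+2},\qquad\text{so that}\qquad\rho=\frac{2\alpha}{1+2\gamma}=\frac1{1-2\gamma}=\alpha+\frac12. \tag{6.1}
$$
By Proposition 4.2(ii), the limit $\mathcal A_\rho=\lim_kk^\rho V_k$ exists and $\sum_kk^\rho\|G^k\|^2<\infty$. Since $\gamma\rho=(\rho-1)/2$, the Cauchy–Schwarz inequality improves (4.13) to
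$$
N^{-\gamma\rho}\sum_{k=N}^{2N}\|G^k\|=o(N^{1-\rho}). \tag{6.2}
$$

*Proof of Theorem 6.1.* By Lemma 4.2 it suffices to show that $\mathcal A_\rho=0$. Suppose that $\mathcal A_\rho>0$.

Let $\Lambda=2^{1/(4m)}$ and $N_j=\lceil\Lambda^j\rceil$. We claim that $r^{N_{j+1}}\ge r^{N_j}/2$ for infinitely many $j$. Otherwise $\prod_ir_i^{N_j}=O(2^{-j})=O(N_j^{-4m})$. This would give $V_{N_j}=O(N_j^{-4})$, contrary to $\mathcal A_\rho>0$.

For large such $j$ and $N=N_j$, the interval $[N_j,N_{j+1}]$ is a block. All sums below run over it. Put $h=\mathcal A_\rho\int_1^\Lambda t^{-\rho}\,dt>0$. From $V_k\sim\mathcal A_\rho k^{-\rho}$ and summation by parts,
$$
\sum V_k=(h+o(1))N^{1-\rho},\qquad\sum k\Delta_k=(\rho h+o(1))N^{1-\rho}.
$$
Since $k\Delta_k\ge(2\alpha-o(1))q_k$, it follows that $(1+2\gamma)\sum q_k\le(h+o(1))N^{1-\rho}$. Hence, uniformly in $\varepsilon\in(0,\gamma^2]$,
$$
\sum\bigl(V_k-(1+2\gamma-2\sqrt\varepsilon)q_k\bigr)\ge\bigl(h\sqrt\varepsilon-o(1)\bigr)N^{1-\rho}. \tag{6.3}
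$$

Let $C$ be the constant of Lemma 4.4 for $\nu=\rho$. Choose $\varepsilon_0\in(0,\gamma^2]$ with $C\sqrt{\varepsilon_0}\le h/2$. By Proposition 4.1(b), for large $N$ the vector $\tilde r^N$ is $(\varepsilon,\gamma-\sqrt\varepsilon,1/\varepsilon)$-regular for some $\varepsilon\in[\varepsilon_1,\varepsilon_0]$. Here $\varepsilon_1>0$ does not depend on $N$.

By (4.9) and (6.2), the left side of (6.3) is then at most $(C\varepsilon+o(1))N^{1-\rho}$. Since $C\varepsilon\le h\sqrt\varepsilon/2$, we get $h\sqrt{\varepsilon_1}/2\le o(1)$. This is a contradiction. ∎

## 7 Sharpness of the rate

One objective in one variable shows that the exponent in Theorem 6.1 cannot be raised. The proof corrects the energy by a cross term. This is a standard device for the continuous model; see [13, 26].

**Theorem 7.1.** Let $1/2<\alpha\le3/2$, let $\gamma$ and $\rho$ be as in (6.1), and put $p=1/\gamma\ge4$. Define $f:\mathbb R\to\mathbb R$ by
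$$
f(0)=f'(0)=0,\qquad f''(x)=\tfrac12\min\{|x|,1\}^{p-2}.
$$
Run Algorithm 1 with $m=1$, $f_1=f$, $g_1=0$, $\ell=1$, rule (1.2) and any $x^0\ne0$. Then the orbit has infinite length, and for large $N$,
$$
\max_{N\le k<2N}U_k\ge c_0\,(N\log N)^{-\alpha-1/2}.
$$

*Proof.* The function $f$ is convex, coercive and tame, and $L=1/2$. By Theorem 6.1, $W_k=f(x^k)+q_k=o(k^{-\rho})$.

We first check that $W_k>0$. The map $y\mapsto y-f'(y)$ vanishes only at $0$, so $x^1\neq0$ and $x^2\neq0$. If $W_{k+1}=0$ with $k\ge2$, then $x^{k+1}=x^k=y^k=0$. Since $\beta_k>0$, this gives $W_k=0$. By descending induction $W_2=0$, which is false.

For large $k$ we have $|x^k|\le CW_k^\gamma$ and $|v^k|\le CW_k^{1/2}\le CW_k^\gamma$. So $f''\le CW_k^{1/\rho}$ between $x^k$ and $y^k$, and $G^k=f'(y^k)=O(W_k^{1-\gamma})$. Put $d_k(x)=f(x)-f(y^k)-G^k(x-y^k)\ge0$. Direct expansion gives
$$
W_k-W_{k+1}=\eta_kq_k+\tfrac12|G^k|^2+d_k(x^k)-d_k(x^{k+1})\le\eta_kq_k+CW_k^{1+1/\rho}. \tag{7.1}
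$$

Here $\eta_k=2\alpha/k+O(k^{-2})$ and $W_k^{1/\rho}=o(1/k)$. Hence $W_{k+1}\ge\bigl(1-(2\alpha+o(1))/k\bigr)W_k$. It follows that $W_{2N}\ge c_0W_N$ and $W_k\ge c_0k^{-2\rho+1/2}$. With $\kappa=1/(4\rho)$, the second bound gives
$$
W_k^{1/2+\gamma}=W_k^{1-1/(2\rho)}\le Ck^{1-\kappa}W_k .
$$

Put $J_k=v^kx^{k-1}$, so that $|J_k|\le Ck^{1-\kappa}W_k$. Near $0$ we have $xf'(x)=pf(x)$. Therefore
$$
J_{k+1}-J_k=2q_k-G^kx^k-(1-\beta_k)v^kx^k=2q_k-pf(x^k)+O(k^{-\kappa}W_k). \tag{7.2}
$$

Let $\widetilde W_k=W_k+\gamma\rho J_k/k=(1+O(k^{-\kappa}))W_k$. Since $2\alpha-2\gamma\rho=\rho$ and $\gamma p=1$, (7.1) and (7.2) give
$$
\widetilde W_{k+1}\ge\Bigl(1-\frac\rho k-C\widetilde W_k^{1/\rho}-Ck^{-1-\kappa}\Bigr)\widetilde W_k .
$$
The factor in parentheses is $1-O(1/k)$. Thus $Y_k=\widetilde W_k^{-1/\rho}/k$ satisfies
$$
Y_{k+1}\le(1+Ck^{-1-\kappa})Y_k+C/k
$$
for large $k$. Hence $Y_k=O(\log k)$, that is, $W_k\ge c_0(k\log k)^{-\rho}$.

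Finally, sum (7.2) over $N\le k<2N$. This gives $2\sum q_k-p\sum f(x^k)=o(NW_N)$, while $\sum q_k+\sum f(x^k)\ge c_0NW_N$. So each of the two sums is at least $c_0NW_N$. The sum of the values gives the bound on $U_k=f(x^k)$. The kinetic sum gives
$$
\sum_{N\le k<2N}|v^k|\ge\frac{2\sum q_k}{\sqrt{2W_N}}\ge c_0N\sqrt{W_N}\ge\frac{c_0}{\log N}.
$$
The right side is not summable over $N=2^j$, so the length is infinite. ∎

Theorems 5.1, 6.1 and 7.1 give the following characterization.

**Corollary 7.1.** Use (1.2) with $\alpha>1/2$, and consider all tame problems (1.1) with $\mathcal L_0$ bounded and $\ell>L$.

(i) The rate $U_k=O(k^{-2})$ holds on all these problems if and only if $\alpha\ge3/2$. The same is true of the rate $o(k^{-2})$.

(ii) The iterates have finite length on all these problems if and only if $\alpha>3/2$. The same is true of a rate $O(k^{-2-\delta})$ with $\delta>0$ depending on the orbit.

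## 8 Conclusion

On tame convex composite problems with stepsize below $1/L$, the accelerated proximal gradient method has critical parameter $3/2$, for any number of objectives. Above this value it gains a power over $k^{-2}$ and has finite length. For $1/2<\alpha\le3/2$ the exact worst-case exponent is $\alpha+1/2$. The critical energy at $\alpha=3$ vanishes for every stepsize up to $1/L$.

The results are asymptotic: the constants and the gain $\delta$ depend on the problem and the orbit. For $\alpha<3$, boundedness of the iterates is an assumption unless the initial level set is bounded. At the stepsize exactly $1/L$ we have only located the critical parameter in $[3/2,2]$, and determining it there remains open.

## References

1. H. Tanabe, E. H. Fukuda, N. Yamashita. An accelerated proximal gradient method for multiobjective optimization. *Comput. Optim. Appl.* 86 (2023).
2. H. Tanabe, E. H. Fukuda, N. Yamashita. A globally convergent fast iterative shrinkage-thresholding algorithm with a new momentum factor for single and multi-objective convex optimization. arXiv:2205.05262.
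3. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009).
4. H. Attouch, Z. Chbani, H. Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. *ESAIM Control Optim. Calc. Var.* 25 (2019).
5. V. Apidopoulos, J.-F. Aujol, C. Dossal. Convergence rate of inertial forward–backward algorithm beyond Nesterov's rule. *Math. Program.* 180 (2020).
6. H. Attouch, J. Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. *SIAM J. Optim.* 26 (2016).
7. J. Zhang, X. Yang. The convergence rate of the accelerated proximal gradient algorithm for multiobjective optimization is faster than $O(1/k^2)$. arXiv:2312.06913.
8. U. Jang, E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513.
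9. R. I. Boţ, J. Fadili, D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715.
10. Y. Yin. Point convergence analysis of the accelerated gradient method for multiobjective optimization: continuous and discrete. arXiv:2510.26382.
11. C. Huang. The convergence rate of accelerated proximal gradient methods with general inertial term for convex composite multiobjective optimization. arXiv:2611.06125.
12. H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137 (2013).
13. J.-F. Aujol, C. Dossal, A. Rondepierre. Optimal convergence rates for Nesterov acceleration. *SIAM J. Optim.* 29 (2019).
14. V. Apidopoulos, J.-F. Aujol, C. Dossal, A. Rondepierre. Convergence rates of an inertial gradient descent algorithm under growth and flatness conditions. *Math. Program.* 187 (2021).
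15. J.-F. Aujol, C. Dossal, H. Labarrière, A. Rondepierre. Strong convergence of FISTA iterates under Hölderian and quadratic growth conditions. arXiv:2407.17063.
16. Rescaled inertial dynamics with general viscous and Hessian-driven damping: strong convergence of trajectories in continuous and discrete cases. arXiv:2612.45676, Corollary 9.14.
17. V. Apidopoulos, J.-F. Aujol, C. Dossal. The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. *SIAM J. Optim.* 28 (2018).
18. E. K. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651.
19. P. Morteza. Nonconvergent Nesterov trajectories for smooth convex objectives. arXiv:2612.36924.
20. Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, T. Wu. No universal remainder rate for Chambolle–Dossal acceleration. arXiv:2609.31557.
21. B. Shi, S. S. Du, M. I. Jordan, W. J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.* 195 (2022).
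22. B. Li, B. Shi, Y.-X. Yuan. Proximal subgradient norm minimization of ISTA and FISTA. arXiv:2211.01610.
23. C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic* 68 (1994).
24. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84 (1996).
25. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
26. P. Morteza. The sharp damping threshold for point convergence of Nesterov flow. arXiv:2612.10225.
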